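# QUANTILE-TRIMMED SPANNING TREE ENERGIES IN GROWING DIMENSION: A SHARP SAMPLE-SIZE THRESHOLD FOR WELL-CONDITIONED, NEARLY LOG-CONCAVE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Persistent homology dimension (PHDim) and its quantile-trimmed variants infer the dimension $d$ of a point cloud from minimum spanning tree energies. The known consistency theorem for trimmed energies fixes $d$, assumes a density bounded above and below on a convex polytope, and gives no rate. We prove a version in which $d$ may grow with the sample size $n$. It covers densities within a bounded factor of a log-concave density whose covariance has bounded condition number, under a tail condition that is automatic once $d$ exceeds the energy exponent. As $d,n\to\infty$, the energy divided by its classical asymptotic value tends to one in probability if and only if $n^{1/d}\to\infty$. This holds for every sequence of densities in the class and every fixed quantile band. If the logarithm of the bounded factor also satisfies a Lipschitz bound, the energy and the fitted dimension have relative error at most $Cn^{-c/d}$ with probability at least $1-Cn^{-c/d}$, where $c$ and $C$ do not depend on $d$. For these densities, in high dimension, the sample size beyond which the fit has small relative error $\gamma$ is $(1/\gamma)^{\Theta(d)}$.

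## 1 INTRODUCTION

The minimum spanning tree (MST) of $n$ points from a $d$-dimensional distribution has edges of order $n^{-1/d}$. PHDim estimates this exponent by regressing the logarithm of an MST energy on $\log n$. Anonymous (2026) restrict the energy to a quantile band of edge lengths. Their Theorem 1 shows that the normalized band energy converges, and that the fit is consistent, for a density bounded above and below on a convex polytope.

That theorem sends $n$ to infinity with the distribution fixed. It does not say how large $n$ must be relative to $d$. The question matters because the estimator is applied to a few hundred points and returns dimensions near twenty.

Two difficulties arise when $d$ grows. First, the fitted slope is $1-\alpha/d$, where $\alpha$ is the energy exponent, so ratios of energies must be controlled to precision $o(1/d)$. Second, the usual proof replaces the sample near a typical point by a homogeneous Poisson process. That approximation fails at the sample sizes we want to reach. In the unit cube, for example, a typical point is at distance of order $1/d$ from the boundary, while its nearest neighbour is at distance of order $\sqrt d\,n^{-1/d}$.

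We instead compare the sample of size $n$ directly with the sample of size $2n$. Seen from one point, they differ by a dilation of ratio $2^{-1/d}$. Convexity shows that this dilation changes the local intensity very little, even where the intensity is far from constant. Summing over successive doublings gives a rate that is uniform in $d$.

Our contributions, for the class of densities defined in Section 3.2, are:

1. **A sharp threshold for the energy limit.** In growing dimension, the limit theorem holds exactly when $n^{1/d}\to\infty$. Below this threshold it fails for every sequence of densities in the class (Theorem 1(iii)).
2. **Dimension-free finite-sample bounds.** Under a Lipschitz condition, we bound the errors of the energy and of the fitted dimension for all $d$ at once (Theorem 1(ii)). An approximation argument then recovers the earlier theorem (Theorem 1(i)).
3. **The sample complexity of the fit.** Under the same Lipschitz condition, we give upper and lower bounds of the form $(1/\gamma)^{\Theta(d)}$ in high dimension (Corollary 1).

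## 2 RELATED WORK

**MST Energies in Fixed Dimension.** Steele (1988), Aldous & Steele (1992) and Penrose & Yukich (2003) prove laws of large numbers for weighted MSTs. Kesten & Lee (1996) prove a central limit theorem, and Chatterjee & Sen (2017) give rates of normal approximation. Costa & Hero (2004) use MST growth to estimate the dimension of a manifold, and Schweinhart (2020) obtains the growth exponent for Ahlfors regular measures. The closest result to ours is Theorem 1 of Anonymous (2026), from which we take the trimmed energy and the regression protocol. The dimension is fixed in all these works.

**Random Geometry in High Dimension.** Bertsimas & van Ryzin (1990) show that the MST length constant of the unit cube is asymptotic to $\sqrt{d/2\pi e}$. Avram & Bertsimas (1992) express the constant through sizes of Poisson clusters, a representation that we also use. Penrose (1996a,b) finds the high-dimensional limits of the cluster-size and degree distributions. These results take the large-sample limit first, so they do not determine how $n$ must depend on $d$. Hu (2026) proves dimension-uniform connectivity laws for random geometric graphs on spheres. We know of no earlier dimension-uniform error bound for MST energies or for the PHDim fit under general log-concave sampling, even without trimming.

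**Sample Requirements of Dimension Estimators.** Eckmann & Ruelle (1992) argue that correlation-dimension estimates require exponentially many points. Underestimation of large dimensions is well documented (Schulte & Rügamer, 2026), and Sricharan et al. (2010) derive fixed-dimension bias expansions for nearest-neighbour estimators. Our lower bound concerns the MST fit. It is not a minimax bound in the sense of Kim et al. (2019).

**Log-Concave Measures.** We use the slicing theorem of Klartag & Lehec (2025), which builds on a bound of Guan, and the regular ellipsoids of Pisier (1989). The covering argument in Lemma 4 follows Giannopoulos & Milman (2014), and its last step is in the spirit of Rogers & Shephard (1957). We do not optimize the exponents; see Paouris & Pathak (2026) for recent sharp covering estimates. The lower bound uses the concentration of information of Bobkov & Madiman (2011), in the form due to Fradelizi et al. (2016).

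## 3 TRIMMED MST ENERGIES IN GROWING DIMENSION

### 3.1 The energy and the fit

Let $X_n$ consist of $n$ independent points with density $f$ on $\mathbb R^d$. Let $\ell_{(1)}\le\dots\le\ell_{(n-1)}$ be its MST edge lengths. For $\alpha>0$ and $I=[a,b]$ with $0\le a<b\le1$, put

$$S_{\alpha,I}(X_n)=\sum_{i=\lfloor a(n-1)\rfloor+1}^{\lfloor b(n-1)\rfloor}\ell_{(i)}^\alpha .$$

Fix $J\ge2$, a grid $0<t_1<\dots<t_J\le1$, and a number $R$ of repeats. Given a real budget $N$, take an i.i.d. pool of $\lceil N\rceil$ points. For each $j$, draw $R$ uniform subsets of size $n_j=\lfloor t_jN\rfloor$ and let $\overline S_j$ be their average energy. The subsets may overlap. Let $\widehat\beta_I$ be the least-squares slope of $\log\overline S_j$ against $\log n_j$, and set $\widehat d_I=\alpha/(1-\widehat\beta_I)$.

### 3.2 The sampling model

For $H\ge1$, let $\mathcal F_d(H)$ be the class of probability densities $f=e^\psi p$ on $\mathbb R^d$ such that $p$ is a log-concave probability density, $\psi$ is measurable, and

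$$H^{-1}\mathrm{Id}\preceq\operatorname{Cov}(p)\preceq H\,\mathrm{Id},\qquad |\psi|\le H .$$

Let $\mathcal F_d^{\rm Lip}(H)$ be the subclass in which $\psi$ is $H\sqrt d$-Lipschitz. No smoothness is required of $p$. In particular, $\mathcal F_d^{\rm Lip}(1)$ contains the standard Gaussian and the uniform distribution on every whitened convex body. The relative errors below are invariant under dilation, so the covariance assumption only restricts the condition number.

To control the longest edges, we assume throughout that

$$b<1,\quad\text{or}\quad \alpha<d,\quad\text{or}\quad p\text{ is uniform on a convex body.}\tag{T}$$

Write $h(p)=-\int p\log p$, and let $\omega_d$ be the volume of the unit ball.

### 3.3 Dimension-uniform recovery and its threshold

**Theorem 1 (Trimmed energies in growing dimension).** *Fix $\alpha$, $I$, $H$, the grid and $R$. There are constants $c,C>0$, depending only on these, for which the following statements hold under (T).*

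*(i) For every $d\ge1$ and $f\in\mathcal F_d(H)$, there is $C_{\alpha,I}(f)\in(0,\infty)$ such that*

$$\mathcal R_n:=\frac{n^{\alpha/d-1}S_{\alpha,I}(X_n)}{C_{\alpha,I}(f)}\xrightarrow{\mathbb P}1\quad(n\to\infty),\qquad \widehat d_I\xrightarrow{\mathbb P}d\quad(N\to\infty).$$

*(ii) For every $d\ge1$, every $f\in\mathcal F_d^{\rm Lip}(H)$ and all $n,N\ge C^d$,*

$$\mathbb P\big(|\mathcal R_n-1|>Cn^{-c/d}\big)\le Cn^{-c/d},\qquad 
\mathbb P\big(|\widehat d_I/d-1|>CN^{-c/d}\big)\le CN^{-c/d}.$$

*(iii) Let $d\to\infty$ and $n=n_d\to\infty$, and let $f=f_d\in\mathcal F_d(H)$ be arbitrary. Then*

$$C_{\alpha,I}(f)=(1+o(1))\,(b-a)\big(e^{h(p)}/\omega_d\big)^{\alpha/d},\tag{1}$$

*and*

$$\mathcal R_n\xrightarrow{\mathbb P}1\quad\text{if and only if}\quad n^{1/d}\to\infty .$$

*Moreover, if $n\le M^d$ for a fixed $M>1$, then*

$$\mathcal R_n\ge\Big(1+\frac{1}{2304M^4}\Big)^\alpha-o_{\mathbb P}(1).\tag{2}$$

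A density bounded above and below on a convex polytope belongs to $\mathcal F_d(H)$ for some $H$, with $p$ uniform. Part (i) therefore contains Theorem 1 of Anonymous (2026), for all $\alpha$ and $I$. Parts (ii) and (iii) are the main results. For the cube with $\alpha=1$ and $I=[0,1]$, formula (1) reduces to that of Bertsimas & van Ryzin (1990).

**Corollary 1 (Sample complexity of the fit).** *There are $C_1,\gamma_0>0$, depending only on the fixed parameters, such that for $0<\gamma<\gamma_0$:*

*(a) For every $d$, every $f\in\mathcal F_d^{\rm Lip}(H)$ satisfying (T), and every $N\ge\gamma^{-C_1d}$, we have $\mathbb P(|\widehat d_I/d-1|>\gamma)\le\gamma$.*

*(b) For every sequence $f_d\in\mathcal F_d^{\rm Lip}(H)$, there are budgets $N_d\ge\gamma^{-d/5}$ for which $\mathbb P(\widehat d_I\le(1-\gamma)d)\to1$ as $d\to\infty$.*

Appendix A reduces the energy to a deterministic integral of cluster counts. Appendix B shows that a log-concave density is stable under small dilations about most points. Appendix C deduces that doubling $n$ changes the normalized energy by $O(n^{-c/d}/d)$, and obtains (2) from the entropy power inequality.

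## 4 CONCLUSION AND LIMITATIONS

For well-conditioned, nearly log-concave data in growing dimension, the quantity $n^{1/d}$ decides whether a trimmed MST energy has reached its classical limit. The threshold is the same for every fixed band and every shape of distribution in the class. Under the Lipschitz condition, the same quantity controls the relative error of the fitted dimension.

The results have several limitations. The constants are not numerically explicit, and the exponents in the upper and lower bounds differ. The theorem therefore gives no numerical guarantee for a few hundred points. The equivalence in Theorem 1(iii) concerns the energy. For the fitted dimension, we prove failure at some large budgets, not at every budget below the threshold. Dependent samples, curved supports and fractal measures are not covered.

# Appendix

## A FROM TRIMMED ENERGIES TO CLUSTER COUNTS

### A.1 Conventions and cited results

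Constants $c,C$ may change from line to line. They depend only on the parameters fixed in Theorem 1, and never on $d$, $n$ or $f$. We take $p$ centred and upper semicontinuous. Since $f\le e^Hp$, an upper bound on a probability under $p$ transfers to $f$ at the cost of a constant. Write $B_r=B(0,r)$ and

$$A(x,r)=\int_{B(x,r)}p,\qquad p_r(x)=\frac{A(x,r)}{|B_r|},\qquad r_n=\sqrt d\,n^{-1/d}.$$

Thus $p_r$ is the density of $X+U$, where $X\sim p$ and $U$ is independent and uniform on $B_r$. We use $\omega_d^{1/d}\asymp d^{-1/2}$, the Mecke formula, the Efron–Stein inequality, and the following results, whose constants are universal.

- **(F1)** Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973). In particular, $\log A$ is jointly concave in $(x,r)$.
- **(F2)** A log-concave density $g$ on $\mathbb R^k$ satisfies $\|g\|_\infty\le C^k(\det\operatorname{Cov}g)^{-1/2}$ (Klartag & Lehec, 2025).
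- **(F3)** For each symmetric convex body $D\subset\mathbb R^d$, there is a centred ellipsoid $\mathsf E$ with the following property. For all $t\ge1$, at most $e^{Cd/t}$ translates of $t\mathsf E$ are needed to cover $D$, and at most $e^{Cd/t}$ translates of $tD$ to cover $\mathsf E$ (Pisier, 1989, Chapter 7).
- **(F4)** A centred log-concave vector with identity covariance satisfies $(\mathbb E|X|^q)^{1/q}\le C(\sqrt d+q)$ for $q\ge1$ (Paouris, 2006). If it is uniform on a convex body, then $|X|\le d+1$ (Kannan et al., 1995).
- **(F5)** If $Y$ has a log-concave density $g$ on $\mathbb R^d$, then $\operatorname{Var}\log g(Y)\le d$, and $\mathbb P(-\log g(Y)\le h(g)-td)\le e^{-t^2d/2}$ for $t>0$ (Fradelizi et al., 2016, Theorem 2.3 and Corollary 4.4).
- **(F6)** For independent $X,U$ in $\mathbb R^d$ with log-concave densities, $e^{2h(X+U)/d}\ge e^{2h(X)/d}+e^{2h(U)/d}$ (the Shannon–Stam entropy power inequality).

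### A.2 Masses of balls

For $p(x)>0$, define $\Lambda(x)=(1+|x|/\sqrt d)\,(\|p\|_\infty/p(x))^{1/d}$.

**Lemma 1 (Ball masses).** *There is a constant $C_0\ge1$ such that:*

*(a) $A(x,r)\le(C_0r/\sqrt d)^d$ for all $r$, and $A(x,r)\ge\big(r/(C_0\Lambda(x)\sqrt d)\big)^d$ for $r\le2(|x|+\sqrt d)$.*

*(b) Put $L=eC_0^2\Lambda(x)$. If $Lr\le2\sqrt d$, the right derivative of $\log A(x,r)$ with respect to $\log r$ is at least $d/L$.*

*(c) Fix $\theta<1$ and $L'>0$. If $0<q\le\min(\theta d,L'\sqrt d)$, then $\int\Lambda^qp\le C^q$, where $C$ also depends on $\theta$ and $L'$.*

*Proof.* (a) The upper bound follows from (F2). For the lower bound, the ball $B_*=B(0,\sqrt{2Hd})$ has $p$-mass at least $1/2$ by Markov's inequality. Let $t=r/(2\sqrt{2H}(|x|+\sqrt d))\le1$. Then $(1-t)x+tB_*\subset B(x,r)$, so

$$A(x,r)\ge t^d\int_{B_*}p(x)^{1-t}p(z)^t\,dz\ge\frac{t^d\,p(x)}{2\|p\|_\infty}.$$

(b) By (a), $\log A(x,Lr)-\log A(x,r)\ge d$. By concavity, the right derivative in $r$ is at least $d/((L-1)r)$.

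(c) Let $x_0$ maximize $p$. Integrating $p((1-t)x+tx_0)\ge p(x)^{1-t}\|p\|_\infty^t$ over $x$ gives

$$\int(\|p\|_\infty/p)^t\,p\le(1-t)^{-d},\qquad 0<t<1.\tag{3}$$

Take $t=(1+\theta)/2$. By (3), the second factor of $\Lambda$ has bounded $L^{td}(p)$ norm, and hence bounded $L^{qt/\theta}(p)$ norm. By (F4), the first factor has bounded $L^{qt/(t-\theta)}(p)$ norm. Hölder's inequality finishes the proof. □

### A.3 A deterministic version of the energy

The *$r$-graph* of a finite set joins points at distance at most $r$. Let $\mathcal N(r)$ be the number of MST edges longer than $r$. By Kruskal's algorithm, $\mathcal N(r)$ is the number of components of the $r$-graph minus one. We set $\mathcal N=0$ for the empty set.

For a Poisson process of intensity $nf$, put $G_n(u)=\mathbb E\mathcal N(ur_n)/n$. This function is nonincreasing in $u$. Define

$$\chi(v)=\min\{(v-1+b)_+,\,b-a\},\qquad 
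\mathcal E(n)=\int_0^\infty\alpha u^{\alpha-1}\chi(G_n(u))\,du,\qquad 
Y_n=\frac{S_{\alpha,I}(X_n)}{n\,r_n^\alpha}.$$

Add a point $x$ to the Poisson process, and let $\Phi_n(x,r)$ be the expected reciprocal size of its component in the $r$-graph. Summing reciprocal component sizes over all points counts the components. The Mecke formula therefore gives

$$G_n(u)=\int\Phi_n(x,ur_n)f(x)\,dx-\frac{1-e^{-n}}{n}.\tag{4}$$

The component of $x$ contains all neighbours of $x$, and equals $\{x\}$ if there are none. Also, $\mathbb E(1+P)^{-1}\le1/\mathbb EP$ for a Poisson variable $P$. Hence

$$1-e^H\,nA(x,r)\le\Phi_n(x,r)\le\frac{e^H}{nA(x,r)}.\tag{5}$$

**Lemma 2 (Long edges).** *There are constants $\kappa>0$ and $T_0\ge1$ such that, with $q=\kappa\sqrt d+\alpha\mathbf 1\{b=1\}$,*

$$\mathbb E\mathcal N(ur_n)/n\le(T_0/u)^q\qquad(n\ge4,\ u\ge T_0),$$

*both for $X_n$ and for the Poisson process. With $\tau(T)=(T_0/T)^{\kappa\sqrt d}$, we also have*

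$$\int_T^\infty\alpha u^{\alpha-1}\chi(G_n(u))\,du\le C\tau(T)\qquad(T\ge T_0).\tag{6}$$

*Finally, $c\le\mathcal E(n)\le C$ for $n\ge C$.*

*Proof.* The sample points with $r>2(|x|+\sqrt d)$ lie in $B_{r/2}$, so they meet at most one component. Thus $\mathcal N(r)$ is at most the sum of $1/(1+\deg x)$ over the other points. In both sampling models, the conditional expectation of this summand is at most $\min\{1,e^H/(nA(x,r))\}$. Lemma 1(a) gives, for $0<q\le d$,

$$\mathbb E\mathcal N(ur_n)/n\le e^{2H}\int(C_0\Lambda/u)^q\,p .$$

If $b<1$, take $\kappa=1/2$, so that $q\le d/2$. If $b=1$, take $\kappa=\frac12\big(1-\alpha/(\lfloor\alpha\rfloor+1)\big)$. When $\alpha<d$, this gives $q\le(1-\kappa)d$ and $q\le(\alpha+1)\sqrt d$. In both cases Lemma 1(c) proves the first claim.

In the remaining case, $d\le\alpha$ and $p$ is uniform on a convex body. By (F4), the diameter of the body and the values of $\Lambda$ on it are bounded. The open ball having an MST edge as a diameter contains no sample point. Its centre lies in the body, so its $f$-mass is at least $c\ell^d$ when the edge has length $\ell$. Therefore

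$$\mathbb E\mathcal N(r)\le n^2\|f\|_\infty\int_{|z|>r}e^{-c(n-2)|z|^d}dz\le Cne^{-cnr^d}.$$

Since $q$ is bounded in this case, the first claim follows again.

If $b=1$, then (6) follows by integration, using $\chi(v)\le v$. If $b<1$, enlarge $T_0$ so that $G_n(T_0)\le1-b$. The integral in (6) then vanishes.

The upper bound on $\mathcal E(n)$ follows from (6). By (4), (5) and Lemma 1(a), we have $G_n(u)\ge1-e^H(C_0u)^d-1/n$. Thus $\chi(G_n(u))\ge(b-a)/2$ for $u\le c$ and $n\ge C$, which gives the lower bound. □

**Lemma 3 (Fluctuations).** *Let $n\ge4$, $T\ge T_0$ and $\zeta=T^\alpha3^dn^{-1/2}+\tau(T)$. Then*

$$\mathbb P\big(|Y_n-\mathcal E(n)|>C\sqrt\zeta\big)\le C\sqrt\zeta .$$

*Proof.* We may assume $\zeta\le1$. By comparison of volumes, a ball of radius $r$ contains at most $3^d$ points with mutual distances greater than $r$. Hence

$$\text{adding one point changes }\mathcal N(r)\text{ by at most }3^d.\tag{7}$$

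For $X_n$, the Efron–Stein inequality gives $\operatorname{Var}\mathcal N(r)\le2n\,9^d$. Replacing $n$ by a Poisson number of mean $n$ changes $\mathbb E\mathcal N(r)$ by at most $3^d\sqrt n$. So, for $X_n$,

$$\mathbb E|\mathcal N(ur_n)/n-G_n(u)|\le3^{d+1}n^{-1/2}.$$

Let $\mathcal N_I(r)$ be the number of retained edges longer than $r$. Counting ranks gives $|\mathcal N_I(r)-n\chi(\mathcal N(r)/n)|\le3$, and

$$Y_n=\int_0^\infty\alpha u^{\alpha-1}\,\frac{\mathcal N_I(ur_n)}{n}\,du .$$

Since $\chi$ is 1-Lipschitz, the contributions of $[0,T]$ to $Y_n$ and to $\mathcal E(n)$ differ by at most $C\zeta$ in $L^1$.

Now consider the contribution of $(T,\infty)$ to $Y_n$. If $b=1$, its expectation is at most $C\tau(T)$ by Lemma 2. If $b<1$, it vanishes unless $\mathcal N(Tr_n)\ge(1-b)(n-1)$, an event of probability at most $C\tau(T)$. Markov's inequality and (6) complete the proof. □

## B STABILITY OF LOG-CONCAVE DENSITIES UNDER SMALL DILATIONS

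### B.1 The integral of the local supremum

**Lemma 4 (Local supremum).** *Let $0<\sigma\le1/4$ and $\varrho=\sigma^{9/2}\sqrt d$, and put $p^*(x)=\sup_{B(x,\varrho)}p$. Then $\int p^*\le e^{C\sigma d}$.*

*Proof.* Let $K=\{p\ge e^{-3d}\|p\|_\infty\}$ and $D=K-K$. By (3) with $t=1/2$, the complement of $K$ has $p$-mass at most $2^de^{-3d/2}<1/2$.

*Step 1: a covering of $B_\varrho$.* Let $\mathsf E$ be the ellipsoid given by (F3), with semi-axes $a_1\le\dots\le a_d$. Let $P$ be the orthogonal projection onto its $k$ shortest axes. By (F1) and (F2), the corresponding marginal of $p$ is bounded by $C^k$. Applying (F3) with $t=d/k$ gives

$$\tfrac12\le C^k|PK|\le C^k|PD|\le C^ke^{Ck}(d/k)^k\omega_ka_k^k .$$

Thus $a_k\ge ck^{3/2}/d$. The $k$th semi-axis of $\sigma^3\mathsf E/\varrho$ is consequently at least $2(k/m)^{3/2}$, where $m=C\sigma d$.

Let $j=\min(d,\lfloor m\rfloor)$. Let $\mathsf E'\subset\mathbb R^j$ be the ellipsoid with semi-axes $(k/m)^{3/2}\le1$ for $k\le j$. Then $\sigma^3\mathsf E/\varrho$ contains the product of $\mathsf E'$ and the unit ball of $\mathbb R^{d-j}$. By the usual volume bound, the unit ball of $\mathbb R^j$ is covered by at most

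$$3^j(m^j/j!)^{3/2}\le e^{3m}$$

translates of $\mathsf E'$. When $j=0$, one translate suffices. Hence $B_\varrho$ is covered by at most $e^{C\sigma d}$ translates of $\sigma^3\mathsf E$. By (F3) with $t=1/\sigma$, it is covered by at most $e^{C\sigma d}$ translates of $\sigma^2D$. It remains to prove that

$$\int\sup_{v\in\sigma^2D}p(y+v)\,dy\le e^{C\sigma d}.\tag{8}$$

*Step 2: proof of (8).* Put $\nu=\sigma/(1-\sigma)$ and $\theta=\nu\sigma$, so that $\nu=\sigma+\theta$. The function $g(x)=\int p(x+\nu w)p(w)\,dw$ is a probability density.

Let $v\in\sigma^2D$. Since $\sigma^2\le\theta/(1-\nu)$, there are $w_0,w_1\in K$ with $(1-\nu)v=\theta(w_0-w_1)$. In the integral for $g((1-\nu)y)$, substitute $w=(1-\sigma)w'+\sigma w_0$. Then

$$(1-\nu)y+\nu w=(1-\nu)(y+v)+\theta w_1+\sigma w',$$

which is a convex combination. By log-concavity, the integrand is at least

$$p(y+v)^{1-\nu}\,p(w_1)^\theta\,p(w_0)^\sigma\,p(w')\ge e^{-3\nu d}\,p(y+v)\,p(w').$$

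Thus $p(y+v)\le(1-\sigma)^{-d}e^{3\nu d}g((1-\nu)y)$. Taking the supremum over $v$ and integrating over $y$ bounds the left side of (8) by $(1-\sigma)^{-d}(1-\nu)^{-d}e^{3\nu d}\le e^{C\sigma d}$. □

### B.2 Most points are flat on the exponential scale

From now on $\delta>0$ is smaller than a suitable constant, and $\varrho=\delta^{81/2}\sqrt d$. This corresponds to $\sigma=\delta^9$ in Lemma 4. Call a point $x$ with $p(x)>0$ *flat* if

$$p(x)\ge e^{-\delta^8d}p^*(x)\qquad\text{and}\qquad p_r(x)\ge e^{-\delta^8d}p^*(x)\quad\text{for all }0<r\le\varrho.\tag{9}$$

When $d$ is large, the density may still vanish on most of $B(x,r)$ at a flat point.

**Lemma 5 (Flat points).** *The points that are not flat have $p$-mass at most $C\delta$.*

*Proof.* Let $Z=\int p^*$. Let $X\sim p$, and let $U$ be independent and uniform on $B_\varrho$. Jensen's inequality gives $\mathbb E\log(p^*/p)(X)\le\log Z$. Moreover,

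$$-\mathbb E\log p_\varrho(X)\le-\mathbb E\log p_\varrho(X+U)\le-\mathbb E\log\frac{p^*(X+U)}{Z}\le h(p)+\log Z .$$

The first inequality uses the concavity of $\log p_\varrho$ and $\mathbb EU=0$. The second is the nonnegativity of relative entropy. The third uses $p^*(X+U)\ge p(X)$. It follows that the nonnegative function

$$\eta=\log(p^*/p)+\log(p^*/p_\varrho)$$

satisfies $\mathbb E\eta(X)\le3\log Z\le C\delta^9d$. Hence $\eta\le\delta^8d$ outside a set of mass $C\delta$.

For $0<t\le1$ and $|v|\le\varrho$, log-concavity gives $p(x+tv)\ge p(x+v)\,p(x)/p^*(x)$. Averaging over $v$ yields $p_{t\varrho}(x)\ge e^{-\eta(x)}p^*(x)$. So $\eta(x)\le\delta^8d$ implies both parts of (9). □

### B.3 Dilation about a flat point

The next lemma turns the exponential-scale information in (9) into a small relative error in $L^1$.

**Lemma 6 (Dilation).** *Let $x$ be flat, let $2^{-1/d}\le s\le1$, and put $\tilde p(z)=p(x+s(z-x))$. If $r\le\delta^6\varrho$ and $|y-x|\le r/\delta$, then*

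$$\int_{B(y,r)}|\tilde p-p|\le10\,\delta\,\big(A(y,r)+A(x,r)\big).$$

*Proof.* Write $p^*$ for $p^*(x)$. Note that $B(y,r)\subset B(x,2\delta^5\varrho)$.

*Case 1: $d<\delta^{-7}$.* Let $|z-x|\le2\delta^5\varrho$. This distance is at most $\varrho/(4\sqrt d)$. The convex set $\{p>p(z)\}$ misses $z$, so $p\le p(z)$ on an open half-space with $z$ on its boundary. Since $\omega_{d-1}/\omega_d\le\sqrt d$, this half-space contains at least a quarter of the volume of $B(x,\varrho)$. By (9),

$$1-\delta\le\frac{p_\varrho(x)}{p^*}\le1-\frac14\Big(1-\frac{p(z)}{p^*}\Big).$$

Thus $p$ and $\tilde p$ both lie in $[(1-4\delta)p^*,p^*]$ on $B(y,r)$. So $|\tilde p-p|\le8\delta p$ there.

*Case 2: $d\ge\delta^{-7}$.* Since $1-s\le1/d$, log-concavity and (9) give

$$\tilde p\ge p\cdot(p(x)/p^*)^{1-s}\ge(1-\delta)p\qquad\text{on }B(y,r).$$

Hence $|\tilde p-p|\le\tilde p-p+2\delta p$ on that ball. Put $v=s(y-x)$, $y'=x+v$ and $r'=sr$, so that $|v|\le r'/\delta$. We have $\int_{B(y,r)}\tilde p=s^{-d}A(y',r')$. It therefore suffices to show that

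$$s^{-d}A(y',r')\le e^{7\delta}A(y,r)+\delta A(x,r).\tag{10}$$

Suppose first that $A(y',r')\le e^{-\delta^6d}p^*|B_{r'}|$. By (9), the left side of (10) is at most $e^{-(\delta^6-\delta^8)d}A(x,r)\le\delta A(x,r)$, as required.

Now suppose that $A(y',r')>e^{-\delta^6d}p^*|B_{r'}|$. We bound $A$ from below on two auxiliary balls and then interpolate. By (9) and $A(y',r')\le p^*|B_{r'}|$,

$$A\big(x,(1+\delta)r'\big)\ge e^{-\delta^8d}(1+\delta)^dA(y',r')\ge e^{\delta(1-\delta)d}A(y',r').\tag{11}$$

Next, the cap $\{z\in B(y',r'):\langle z-y',v\rangle<-2\delta^3r'|v|\}$ is contained in a ball of radius $r'\sqrt{1-4\delta^6}$. Its $p$-mass is therefore at most $e^{-2\delta^6d}p^*|B_{r'}|\le\frac12A(y',r')$. Every other point $z$ of $B(y',r')$ satisfies

$$|z-y'-\delta^4v|^2\le r'^2+4\delta^7r'|v|+\delta^8|v|^2\le(1+5\delta^6)r'^2 .$$

Consequently,

$$A\big(y'+\delta^4v,\,(1+3\delta^6)r'\big)\ge\tfrac12A(y',r').\tag{12}$$

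Let $t=1/s-1\le1/d$, so that $(y,r)=(y',r')+t(v,r')$. We can write

$$(v,r')=k_1(-v,\delta r')+k_2(\delta^4v,3\delta^6r'),\qquad k_1=\frac{1-3\delta^2}{\delta(1+3\delta)},\quad k_2=\frac{1+k_1}{\delta^4}.$$

Here $1-4\delta\le\delta k_1\le1$ and $k_2\le2\delta^{-5}$, so $t(k_1+k_2)\le3\delta^2\le1$. Thus $(y,r)$ is a convex combination of $(y',r')$ and the two arguments on the left of (11) and (12). The latter have weights $tk_1$ and $tk_2$. The concavity of $\log A$ gives

$$\log\frac{A(y,r)}{A(y',r')}\ge tk_1\delta(1-\delta)d-tk_2\log2\ge td(1-5\delta)-2\delta^2\ge td-7\delta .$$

Since $s^{-d}=(1+t)^d\le e^{td}$, this proves (10). □

## C PROOF OF THEOREM 1 AND ITS COROLLARY

### C.1 Coupling two Poisson clusters

**Lemma 7 (Cluster coupling).** *Let $\lambda,\lambda'$ be integrable intensities, and fix $x$ and $r$. Let $\Phi,\Phi'$ be the expected reciprocal sizes of the component of $x$ in the $r$-graphs of the two Poisson processes with $x$ added. Suppose that $L\delta\le1/4$ and*

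$$e(y):=\int_{B(y,r)}|\lambda-\lambda'|\le L\delta\Big(\int_{B(y,r)}\lambda+\int_{B(x,r)}\lambda\Big)\qquad\text{whenever }|y-x|\le r/\delta .$$

*Then $|\Phi-\Phi'|\le(1+16L)\sqrt\delta$.*

*Proof.* Build both processes by adding independent Poisson points to a common process of intensity $\lambda_0=\min(\lambda,\lambda')$. Let $\mathcal C$ be the component of $x$ in the common process. Let $W$ be the $\lambda_0$-mass of $\bigcup_{y\in\mathcal C}B(y,r)$.

Both components contain $\mathcal C$, so their reciprocal sizes differ by at most $1/|\mathcal C|$. The event $|\mathcal C|\ge\delta^{-1/2}$ therefore contributes at most $\sqrt\delta$.

On the complementary event, all points of $\mathcal C$ lie within $r/\delta$ of $x$. Insert $\lambda\le\lambda_0+|\lambda-\lambda'|$ in the hypothesis. Taking $y=x$ gives $e(x)\le W$. Taking $y\in\mathcal C$ then gives $e(y)\le L\delta(3W+e(y))$, so $e(y)\le4L\delta W$. The two components coincide unless an added point lies within $r$ of $\mathcal C$. Conditionally on the common process, this has probability at most $4L\delta W|\mathcal C|$. Hence

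$$|\Phi-\Phi'|\le\sqrt\delta+4L\delta\,\mathbb E\big[W;\,|\mathcal C|<\delta^{-1/2}\big].$$

By the multivariate Mecke formula, the law of $\mathcal C\setminus\{x\}$ on $j$-point sets is

$$\frac1{j!}\,\mathbf 1\{x,y_1,\dots,y_j\text{ are connected}\}\;e^{-W}\prod_{i=1}^j\lambda_0(y_i)\,dy_i .$$

Replacing $\lambda_0$ by $\lambda_0/2$ multiplies this expression by $2^{-j}e^{W/2}$, and the total mass is still one. So $\mathbb E[2^{-j}e^{W/2}]=1$, where $j=|\mathcal C|-1$. Since $W/2\le j\log2+2^{-j}e^{W/2}$, we obtain $\mathbb E[W;|\mathcal C|<\delta^{-1/2}]\le4\delta^{-1/2}$. □

### C.2 Doubling the sample size

**Proposition 1 (Doubling).** *Let $f\in\mathcal F_d^{\rm Lip}(H)$ satisfy (T). If $n\ge C^d$ and $n\le n'\le2n$, then*

$$|\mathcal E(n')-\mathcal E(n)|\le\frac Cd\,n^{-c/d}.$$

*Proof.* Define $\delta$ by $\delta^{81}=n^{-1/d}$. It is small because $n\ge C^d$. Put $s=(n/n')^{1/d}$ and $T=\delta^{-1/(32(\alpha+1))}$. Then $r_{n'}=sr_n$ and $Tr_n\le\delta^{80}\sqrt d\le\delta^6\varrho$. For $r\le Tr_n$, let

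$$\Delta(x,r)=|\Phi_n(x,r)-\Phi_{n'}(x,sr)| .$$

*Step 1: $\Delta$ is small at flat points.* Let $\lambda=nf$ and $\lambda'(z)=nf(x+s(z-x))$. The map $z\mapsto x+s(z-x)$ sends a Poisson process of intensity $\lambda'$ to one of intensity $n'f$, and multiplies distances by $s$. So $\Delta=|\Phi-\Phi'|$ in the notation of Lemma 7.

For $|z-x|\le2r/\delta$, the Lipschitz condition gives

$$|\psi(x+s(z-x))-\psi(z)|\le H\sqrt d\cdot\frac1d\cdot\frac{2r}\delta\le2H\delta .$$

Together with Lemma 6 and $|\psi|\le H$, this verifies the hypothesis of Lemma 7 at a flat point, with $L$ depending only on $H$. Therefore

$$\Delta(x,r)\le C\sqrt\delta\qquad\text{for flat }x\text{ and }r\le Tr_n.\tag{13}$$

*Step 2: only a short range of radii contributes.* Fix $x$ with $\Lambda(x)\le\delta^{-1/8}$. Put $m(r)=nA(x,r)$ and $\bar m=\min(m,1/m)$. By (5), applied to $n$ and to $n'$,

$$|\Phi_n(x,r)-\mathbf 1\{m(r)<1\}|\le C\bar m(r),\qquad|\Phi_{n'}(x,sr)-\mathbf 1\{m(sr)<1\}|\le C\bar m(sr).$$

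Thus

$$\sqrt{\Delta(x,r)}\le\mathbf 1\{m(sr)<1\le m(r)\}+C\sqrt{\bar m(r)}+C\sqrt{\bar m(sr)} .$$

The indicator has integral at most $\log(1/s)\le1/d$ against $dr/r$. By Lemma 1(b), the derivative of $\log m$ with respect to $\log r$ is at least $c\,\delta^{1/8}d$ on $(0,Tr_n]$. The substitution $w=\log m$ and the identity $\int e^{-|w|/2}dw=4$ now give

$$\int_0^{Tr_n}\sqrt{\Delta(x,r)}\,\frac{dr}r\le\frac{C\delta^{-1/8}}d.\tag{14}$$

*Step 3: integration over $x$.* Let $V(x)=\int_0^T\alpha u^{\alpha-1}\Delta(x,ur_n)\,du$. There are three kinds of points.

- If $\Lambda(x)\le\delta^{-1/8}$ and $x$ is flat, then (13) and (14) give $V(x)\le CT^\alpha\delta^{1/8}/d$.
- If $\Lambda(x)\le\delta^{-1/8}$ and $x$ is not flat, then $\Delta\le1$ and (14) give $V(x)\le CT^\alpha\delta^{-1/8}/d$. By Lemma 5, these points have mass at most $C\delta$.
- If $\Lambda(x)>\delta^{-1/8}$, then $V(x)\le T^\alpha$. By Lemma 1(c) with $q=\sqrt d/2$, these points have mass at most $(C\delta^{1/8})^{\sqrt d/2}\le C\delta^{1/16}/d$.

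Hence $\int Vf\le CT^\alpha\delta^{1/16}/d\le C\delta^{1/32}/d$. By (4), (6) and the Lipschitz property of $\chi$,

$$|\mathcal E(n')-\mathcal E(n)|\le\int Vf+\frac{T^\alpha}n+C\tau(T).$$

Since $1/n=\delta^{81d}$ and $\tau(T)=(T_0/T)^{\kappa\sqrt d}$, the last two terms are also at most $C\delta^c/d$. □

### C.3 Proof of Theorem 1(i) and (ii)

*Proof.* We begin with an identity for the fit. Let $\tilde w_j$ be the least-squares weights for the predictors $\log n_j$, and let $w_j$ be those for $\log t_j$. Then

$$\sum_j\tilde w_j=\sum_jw_j=0,\qquad\sum_j\tilde w_j\log n_j=\sum_jw_j\log t_j=1,\qquad\tilde w_j=w_j+O(1/N).$$

Put $\overline Y_j=\overline S_j/(n_jr_{n_j}^\alpha)$. This is an average of $R$ variables, each distributed as $Y_{n_j}$. Substituting in $\widehat\beta_I=\sum_j\tilde w_j\log\overline S_j$ gives

$$\frac d{\widehat d_I}=1-\frac d\alpha\sum_j\tilde w_j\log\overline Y_j.\tag{15}$$

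*Part (ii).* Let $f\in\mathcal F_d^{\rm Lip}(H)$ and $n'\ge n\ge C^d$. Summing Proposition 1 over successive doublings yields

$$|\mathcal E(n')-\mathcal E(n)|\le\frac Cd\sum_{k\ge0}(2^kn)^{-c/d}=\frac{Cn^{-c/d}}{d(1-2^{-c/d})}\le Cn^{-c/d}.\tag{16}$$

So $\mathcal E(\infty)=\lim_n\mathcal E(n)$ exists, and it lies in $[c,C]$ by Lemma 2. Define $C_{\alpha,I}(f)=d^{\alpha/2}\mathcal E(\infty)$. Then $\mathcal R_n=Y_n/\mathcal E(\infty)$.

Write $\varepsilon=n^{-1/d}$, and apply Lemma 3 with $T=\varepsilon^{-1/(4\alpha)}$. For small $\varepsilon$,

$$\zeta=\varepsilon^{-1/4}(3\sqrt\varepsilon)^d+(T_0/T)^{\kappa\sqrt d}\le C\varepsilon^c/d^2 .$$

Therefore

$$\mathbb P\big(|Y_n-\mathcal E(n)|>Cn^{-c/d}/d\big)\le Cn^{-c/d}.\tag{17}$$

Together with (16), this proves the first bound in (ii).

For the second bound, apply (17) to each of the $JR$ subsets. The ratio $n_J/n_1$ is bounded, so a bounded number of applications of Proposition 1 compares each $\mathcal E(n_j)$ with $\mathcal E(n_1)$. With probability at least $1-CN^{-c/d}$, we thus have

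$$\log\overline Y_j=\log\mathcal E(n_1)+O(N^{-c/d}/d)\qquad\text{for all }j.$$

Since the weights sum to zero, (15) gives $d/\widehat d_I=1+O(N^{-c/d})$.

*Part (i).* Fix $d$ and $f=e^\psi p\in\mathcal F_d(H)$. Mollifying $\psi$ and renormalizing gives densities $f_k\in\mathcal F_d(2H)$, with the same $p$, such that $\|f_k-f\|_1\to0$. Each $f_k$ lies in $\mathcal F_d^{\rm Lip}(H_k)$ for some $H_k$. By (16), its deterministic energy $\mathcal E_k(n)$ converges as $n\to\infty$.

Poisson processes of intensities $nf$ and $nf_k$ can be coupled to differ in $n\|f-f_k\|_1$ points on average. By (6) and (7), with constants depending on $H$ but not on $H_k$,

$$\sup_{n\ge4}|\mathcal E(n)-\mathcal E_k(n)|\le T^\alpha3^d\|f-f_k\|_1+C\tau(T).$$

Letting $k\to\infty$ and then $T\to\infty$ shows that $\mathcal E(n)$ converges. Its limit $\mathcal E(\infty)$ lies in $[c,C]$, and we define $C_{\alpha,I}(f)$ as before. Lemma 3, with $n\to\infty$ and then $T\to\infty$, gives $Y_n\to\mathcal E(\infty)$ in probability. Consistency of $\widehat d_I$ follows from (15). □

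### C.4 Proof of Theorem 1(iii)

*Proof.* Write $h=h(p)$ and $u_*=(e^h/\omega_d)^{1/d}/\sqrt d$. Then

$$n|B_{ur_n}|=e^h(u/u_*)^d.\tag{18}$$

By (F2), $h\ge-Cd$. Since the Gaussian maximizes entropy for a given covariance, $h\le Cd$. Hence $c\le u_*\le C$.

*Sufficiency and the constant.* Suppose that $n^{1/d}\to\infty$, and define $\delta\to0$ by $\delta^{81}=n^{-1/d}$. By Lemma 5 and (F5), outside a set of mass $o(1)$ the point $x$ is flat and satisfies $|\log p(x)+h|\le d^{2/3}$. For such $x$, (9) and (18) give

$$\big(nA(x,ur_n)\big)^{1/d}=(1+o(1))\,u/u_*,$$

uniformly for $u$ in bounded sets. By (4) and (5), for each fixed $t\in(0,1)$,

$$G_n((1-t)u_*)\to1,\qquad G_n((1+t)u_*)\to0 .$$

For fixed $T\ge2T_0$ we have $\tau(T)\to0$ as $d\to\infty$. The monotonicity of $G_n$ and (6) now give

$$\mathcal E(n)=(b-a)u_*^\alpha+o(1).$$

This applies in particular to a sequence $n_d$ growing so fast that $\mathcal E(n_d)-\mathcal E(\infty)\to0$. So $\mathcal E(\infty)=(b-a)u_*^\alpha+o(1)$, which is (1). Lemma 3 with $T=2T_0$ gives $Y_n-\mathcal E(n)\to0$ in probability. Hence $\mathcal R_n\to1$ in probability.

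*Necessity.* Suppose that $n\le M^d$. Put

$$\beta=\frac1{12M^2},\qquad\xi=\frac{\beta^2}{16}=\frac1{2304M^4},\qquad r=(1+\xi)u_*r_n .$$

By (18), $|B_r|\ge e^hM^{-d}$. The entropy power inequality (F6) gives

$$h(p_r)\ge h+\frac d2\log(1+M^{-2})\ge h+3\beta d .$$

Consider the set

$$E=\{x:\ p_r(x)\ge e^{-h-2\xi d},\ \ p(x)\le e^{-h+\xi d}\}.$$

On $E$ we have $p\le e^{3\xi d}p_r$ and $-\log p_r\le h(p_r)-\beta d$. Applying (F5) to the log-concave density $p_r$ yields

$$\int_Ep\le e^{3\xi d}e^{-\beta^2d/2}=e^{-5\xi d}.$$

By (F5) applied to $p$, the set $\{p>e^{-h+\xi d}\}$ also has mass $o(1)$. So $p_r(x)<e^{-h-2\xi d}$ outside a set of mass $o(1)$. For these $x$, (18) gives

$$nA(x,r)\le(1+\xi)^de^{-2\xi d}\le e^{-\xi d}.$$

The expected number of non-isolated vertices of the $r$-graph is therefore $o(n)$, both for $X_n$ and for the Poisson process. Now $\mathcal N(r)$ is at least the number of isolated vertices minus one. So $G_n((1+\xi)u_*)\to1$, and $\mathcal N(r)/n\to1$ in probability for $X_n$. Combining this with (1), we obtain

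$$\frac{\mathcal E(n)}{\mathcal E(\infty)}\ge(1+\xi)^\alpha-o(1),\qquad\mathcal R_n\ge(1+\xi)^\alpha-o_{\mathbb P}(1).\tag{19}$$

This proves (2). If $n^{1/d}$ does not tend to infinity, then $n\le M^d$ along a subsequence for some $M$. By (19), $\mathcal R_n$ does not converge to one in probability. □

### C.5 Sample complexity of the regression

*Proof of Corollary 1.* Part (a) follows directly from Theorem 1(ii).

For (b), put $M=\gamma^{-1/5}$, which is large when $\gamma_0$ is small. Let $F(y)=\log\mathcal E(\lfloor e^y\rfloor)$, $y_0=d\log M$ and $y_1=ky_0$, where $k>1$ is a constant. By (19) at $y_0$ and (16) at $y_1$,

$$F(y_0)-F(y_1)\ge\alpha\log\Big(1+\frac1{2304M^4}\Big)-CM^{-ck}-o(1).$$

Choose $k$ with $ck\ge5$. For large $M$ and all large $d$, the right side is at least $c'M^{-4}$, with $c'>0$ independent of $M$.

By Proposition 1, $F$ varies by $O(1/d)$ within bounded distance of $y_0$, and likewise near $y_1$. Using $\sum_jw_j=0$ and $\sum_jw_j\log t_j=1$, we get

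$$\int_{y_0}^{y_1}\sum_jw_jF(y+\log t_j)\,dy=\sum_jw_j\Big(\int_{y_1}^{y_1+\log t_j}F-\int_{y_0}^{y_0+\log t_j}F\Big)=F(y_1)-F(y_0)+O(1/d).$$

So for large $d$ there is $y\in[y_0,y_1]$ with

$$\sum_jw_jF(y+\log t_j)\le-\frac{c}{d\,M^4\log M}.$$

Take $N_d=e^y\ge\gamma^{-d/5}$. Then $F(y+\log t_j)=\log\mathcal E(n_j)$, and $n_j\ge10^d$ for large $d$. Lemma 3 with $T=2T_0$ has $\sqrt\zeta=o(1/d)$, so $\log\overline Y_j=\log\mathcal E(n_j)+o_{\mathbb P}(1/d)$. Since $F$ is bounded and $\tilde w_j=w_j+O(1/N_d)$, identity (15) gives

$$\frac d{\widehat d_I}\ge1+\frac{c}{M^4\log M}-o_{\mathbb P}(1).$$

For small $\gamma=M^{-5}$, the right side exceeds $1+2\gamma$ with probability tending to one. On that event, $\widehat d_I\le(1-\gamma)d$. □

**Scope.** The Lipschitz condition on $\psi$ enters only through Step 1 of Proposition 1. Parts (i) and (iii) of Theorem 1 do not assume it. Only pairwise distances are used, so all statements are unchanged by an isometric embedding of $\mathbb R^d$ in a larger space.
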